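# Real-Time Deferrable Load Control: A Short Proof of the Expected Variance Formula under Flat Valley-Filling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan, Wierman, Topcu, Chen and Low found an exact formula for the expected load variance of a real-time controller of deferrable loads. This paper gives a short proof under the conditions that their analysis uses: each planning problem is solved exactly and admits a flat aggregate load, and the random inputs are uncorrelated. The proof compares consecutive plans for the whole horizon. They agree in the past and are flat in the future, so their difference is a step, and conservation of energy gives its size. The formula is the sum of the expected variances of these steps. To keep the account self-contained, we also prove that the distributed iteration converges whenever the planning problem is feasible.

## Keywords

Deferrable load control; Model predictive control; Valley-filling; Forecast revisions

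## 1. INTRODUCTION

Electric vehicles and similar devices need a fixed amount of energy but are flexible about when they receive it. A utility can use this flexibility to flatten the total load on the grid. It must do so, however, before it knows how much renewable power will be produced or how many more devices will arrive.

Gan, Wierman, Topcu, Chen and Low [5] proposed a controller that replans the rest of the horizon in every time slot. Their main result, Theorem 2 of [5], gives its expected load variance exactly in the regime where every plan can be made flat.

The proof in [5, Sections A.2–A.4] works slot by slot. It subtracts two instances of a closed-form expression for the load to get a recursion, then computes the initial load and the time average. Next it finds the mean square deviation in each slot and rearranges the resulting double sum. This is done once for arrival errors and once for base load errors, and a third computation combines the two.

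*Summary and contributions of this paper.*

**We show that the formula follows from one observation: when plans are flat, each forecast revision is spread evenly over the slots that remain.** There are two contributions.

First, we give a short proof of the formula (Theorem 2, proved in Section A.2), assuming exact solution of each planning problem, feasibility of flat plans, and uncorrelated inputs. The proof sums over revisions instead of slots and treats both sources of error at once. It never computes the load level, its time average, or the deviation in any slot, and it has no double sum to rearrange. Lemmas 1 and 2 of [5] become special cases. Section 4 explains where [5] uses the same assumptions and shows that the formula can fail without the last two.

Second, we prove directly that the distributed iteration solves every feasible planning problem (Theorem 1). Thus no result of [5], or of its precursor [4], is used as a black box. A reader who takes exact solution as the definition of the controller, as the performance analysis in [5] does, needs only Section A.2 of the appendix.

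*Related work.*

The model, the algorithm and the formula are due to [5]. Our decomposition (6) also appears there, in coordinates, as the outcome of the recursion. What changes here is how it is obtained and how it is used.

The closest later work is by Chen, Gan, Low and Wierman [2], who quote the formula and study concentration and worst-case performance. Starting from the slot-by-slot expressions of [5], they expand the arrival part of the variance into an explicit quadratic form. The diagonal entries of that form are our weights (7). We know of no earlier proof of the formula that is shorter than the original.

The underlying ideas are old in other fields. In the permanent income theory of Hall [7] and Flavin [3], a consumer spreads each revision of expected income over the future. Graves, Kletter and Hetzel [6] study production smoothing by making plan revisions linear in forecast revisions. Our proof of Theorem 1 is the standard Fejér monotonicity argument for projected gradient methods (see [1]), written out for this algorithm.

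## 2. MODEL OVERVIEW AND NOTATION

We use the model of [5], with time slots $1,\dots,T$.

### 2.1 Renewable generation and non-deferrable load

The *base load* $b$ is non-deferrable load minus renewable generation. It is built from a deterministic profile $\bar b$, random shocks $e(1),\dots,e(T)$ of mean $0$ and variance $\sigma^2$, and a deterministic filter $f$ with $f(0)=1$ and $f(\tau)=0$ for $\tau<0$. Its prediction at time $t$ is

$$b_t(\tau)=\bar b(\tau)+\sum_{j=1}^{t}e(j)f(\tau-j),\qquad \tau=1,\dots,T,\tag{1}$$

and $b=b_T$. In particular, $b_t(\tau)=b(\tau)$ for $\tau\le t$. Write $F(t)=f(0)+\dots+f(t)$.

### 2.2 Deferrable load

Loads $1,\dots,N(t)$ have arrived by time $t$. Load $n$ draws power $p_n(\tau)$ in slot $\tau$, subject to

$$\underline p_n(\tau)\le p_n(\tau)\le\overline p_n(\tau),\qquad \sum_{\tau=1}^T p_n(\tau)=P_n.\tag{2}$$

The bounds are finite, and both are zero before the load arrives.

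Let $a(t)$ be the sum of the requests $P_n$ that arrive at time $t$. For $t\ge2$, it has mean $\lambda$ and variance $s^2$, so the expected request after time $t$ is $\lambda(T-t)$. In [5], $a(1),\dots,a(T)$ are independent and identically distributed. We need only Assumption (A2) below, and $a(1)$ may be arbitrary.

### 2.3 The deferrable load control problem

The *aggregate load* is $d=b+\sum_n p_n$. The controller aims to make $V(d)$ small, where for $y\in\mathbb R^T$

$$V(y)=\frac1T\sum_{\tau=1}^T y(\tau)^2-\Big(\frac1T\sum_{\tau=1}^T y(\tau)\Big)^2.\tag{3}$$

The variance $V$ is a quadratic form, and it is unchanged when a constant vector is added to $y$.

## 3. ALGORITHM DESIGN

**Algorithm definition:** Fix a time $t$. In this section, vectors are indexed by $t,\dots,T$.

For $n\le N(t)$, let $\mathcal P_n$ be the set of schedules that complete the past consumption of load $n$ to a solution of (2). Future arrivals are represented by a *pseudo load* $q$ in the set

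$$\mathcal Q=\Big\{q:\ q(t)=0,\ \ \underline q\le q\le\overline q,\ \ \sum_{\tau=t}^Tq(\tau)=\lambda(T-t)\Big\}.$$

Here $\underline q$ is finite; the default bounds in [5] are $0$ and $\infty$. All these sets are compact and convex. The planning problem is

$$\textbf{ODLC-t:}\quad\text{minimize the variance of }\ x=b_t+\sum_{n=1}^{N(t)}p_n+q\ \text{ over }p_n\in\mathcal P_n,\ q\in\mathcal Q.$$

The controller solves ODLC-t, and each load then draws the power planned for slot $t$.

Algorithm 2 of [5] computes the solution by the following iteration, which starts from some $p^{(0)}$ and runs for $k=0,1,\dots$.

(i) The utility chooses $q^{(k)}\in\mathcal Q$ to minimize the Euclidean norm of $x^{(k)}=b_t+\sum_np_n^{(k)}+q^{(k)}$.

(ii) Each load sets $p_n^{(k+1)}=\Pi_n\big(p_n^{(k)}-x^{(k)}/N(t)\big)$, where $\Pi_n$ is the Euclidean projection onto $\mathcal P_n$.

Step (ii) is the load's quadratic program in [5] after completing the square. If $N(t)=0$, step (i) alone solves ODLC-t.

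**Algorithm convergence results:** The following statement contains Theorem 1 of [5].

THEOREM 1. *If ODLC-t is feasible and $N(t)\ge1$, then from any starting point $(p^{(k)},q^{(k)})$ converges to an optimal solution of ODLC-t.*

The proof is in Section A.1. As in [5], the performance analysis concerns this limit, and not the output after finitely many iterations.

## 4. PERFORMANCE EVALUATION

We make two assumptions.

**(A1) Flat valley-filling.** Almost surely, at each time $t$, ODLC-t has a feasible point for which $x$ is constant on $t,\dots,T$.

**(A2) Uncorrelated inputs.** The variables $e(1),\dots,e(T),a(2),\dots,a(T)$ are pairwise uncorrelated.

*The expected load variance.*

THEOREM 2. *Suppose that (A1) and (A2) hold and that ODLC-t is solved exactly at each time $t$. Then*

$$\mathbf E\,V(d)=\frac{s^2}{T}\sum_{t=2}^T\frac1t+\frac{\sigma^2}{T^2}\sum_{t=0}^{T-1}F^2(t)\,\frac{T-t-1}{t+1}.\tag{4}$$

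The proof is in Section A.2. Taking $\sigma=0$ gives Lemma 1 of [5]. Since $a(1)$ is arbitrary, taking $\lambda=s=0$ gives Lemma 2 of [5], in which all loads arrive at time 1.

*The role of the assumptions.*

Neither assumption narrows the result proved in [5].

That paper calls a schedule *t-valley-filling* if $q+\sum_np_n=(C(t)-b_t)^+$ on $t,\dots,T$ for some constant $C(t)$. Just before its equation (13), it adds the standing assumption that $C(t)\ge b_t(\tau)$ for $\tau\ge t$. Together these give (A1), which [2] later adopts as the definition of t-valley-filling.

Although [5] describes the added assumption as costing no generality, it is needed. Take $T=2$, $\sigma=s=0$ and $b=(3,0)$. Let one load of unit energy arrive in each slot, with power bounds $[0,1]$ from its arrival onward. The optimal schedules are t-valley-filling with $C(1)=C(2)=2$. Yet $d=(3,2)$ has variance $1/4$, while (4) gives $0$.

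As for (A2), the model of [5] makes each of the sequences $e$ and $a$ uncorrelated. That they are uncorrelated with each other is used implicitly in [5, Section A.4], where the cross term is dropped.

This too is needed. Take $T=2$, $\bar b=0$ and $f(\tau)=0$ for $\tau\ne0$. Let $a(1),a(2)$ be independent and uniform on $\{1,3\}$, set $e(t)=2-a(t)$, and require each load to be served on arrival. Then (A1) holds and $d=(2,2)$ has variance $0$, while (4) gives $1/2$.

## 5. CONCLUDING REMARKS

Under the hypotheses of Theorem 2, a forecast revision that arrives with $m$ slots left contributes its variance times $\frac1T\big(\frac1m-\frac1T\big)$ to the expected load variance. Both terms of (4) are sums of this one weight. The argument uses flatness to fix the shape of each change of plan. When power limits or deadlines prevent flat plans, that shape can depend on the past, and we make no claim about that case.

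## APPENDIX

## A. PROOFS

The two proofs can be read independently.

### A.1 Proof of Theorem 1

Write $M=N(t)$. All feasible $x$ have the same sum, so ODLC-t amounts to minimizing $\|x\|^2$. Let $(p^*,q^*)$ be any minimizer, let $x^*$ be its aggregate, and put $\delta=x^{(k)}-x^*$. The first-order conditions for this minimizer and for step (i) give

$$p_n^*=\Pi_n(p_n^*-x^*/M),\qquad\langle x^*,q^{(k)}-q^*\rangle\ge0\ge\langle x^{(k)},q^{(k)}-q^*\rangle .$$

The two inequalities imply

$$\Big\langle\delta,\sum_n(p_n^{(k)}-p_n^*)\Big\rangle=\|\delta\|^2-\langle\delta,q^{(k)}-q^*\rangle\ge\|\delta\|^2 .$$

Since projection onto a closed convex set does not increase distances,

$$\|p^{(k+1)}-p^*\|^2\le\sum_{n=1}^M\|p_n^{(k)}-p_n^*-\delta/M\|^2\le\|p^{(k)}-p^*\|^2-\|\delta\|^2/M .$$

Summing over $k$ shows that $x^{(k)}\to x^*$.

For $k\ge1$ the iterates lie in the compact feasible set, so they have a cluster point. It has aggregate $x^*$ and is therefore optimal. Choose it as $(p^*,q^*)$. Then $\|p^{(k)}-p^*\|$ is nonincreasing and tends to zero along a subsequence, so $p^{(k)}\to p^*$. Finally, $q^{(k)}=x^{(k)}-b_t-\sum_np_n^{(k)}\to q^*$. ■

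### A.2 Proof of Theorem 2

Let the *plan* $d_t\in\mathbb R^T$ consist of the realized aggregate load before slot $t$, followed by the optimal $x$ of ODLC-t. It agrees with $d$ through slot $t$, because $q(t)=0$ and $b_t(t)=b(t)$. It is constant from slot $t$ on, because the optimal variance is zero by (A1).

The plan contains the base load $b_t$, the full request of every load that has arrived, and the pseudo load. Its total is therefore

$$\sum_{\tau=1}^Td_t(\tau)=\sum_{\tau=1}^Tb_t(\tau)+\sum_{\tau=1}^ta(\tau)+\lambda(T-t).$$

By (1), for $t\ge2$ this total changes from time $t-1$ to time $t$ by

$$\xi_t=F(T-t)\,e(t)+a(t)-\lambda.\tag{5}$$

Thus $d_t-d_{t-1}$ is zero before slot $t$, is constant from slot $t$ on, and has sum $\xi_t$. So it equals $\xi_tu_t$, where $u_t$ has entries $1/m$ in the last $m=T-t+1$ slots and $0$ elsewhere. As $d=d_T$,

$$d=d_1+\sum_{t=2}^T\xi_tu_t.\tag{6}$$

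The entries of $u_t$ sum to $1$ and their squares sum to $1/m$, so (3) gives

$$V(u_t)=\frac1T\Big(\frac1m-\frac1T\Big).\tag{7}$$

Now apply the quadratic form $V$ to (6). The constant vector $d_1$ drops out. The $\xi_t$ have mean zero and are uncorrelated by (A2), so the cross terms vanish in expectation. Hence

$$\mathbf E\,V(d)=\sum_{t=2}^T\mathbf E(\xi_t^2)\,V(u_t)=\frac1T\sum_{m=1}^{T}\big(s^2+\sigma^2F^2(m-1)\big)\Big(\frac1m-\frac1T\Big),$$

where the added term $m=T$ is zero. This is (4), since $\sum_{m=1}^T\big(\frac1m-\frac1T\big)=\sum_{m=2}^T\frac1m$ and $\frac1m-\frac1T=\frac{T-m}{Tm}$. ■
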